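# How Many Environments Does It Take to Learn an Invariance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many training environments are needed before invariance, in the sense of Invariant Risk Minimization (IRM), carries over to new environments, with no restriction on the functional form of the representation. Suppose environments are drawn independently, and their input distributions have density at most $B$ with respect to a common reference. Then $\Theta(BI\varepsilon^{-1}\log\varepsilon^{-1})$ environments are necessary and sufficient, for $\varepsilon\lesssim 1/B$, to ensure that *every* representation which is invariant in training and retains at most $I$ nats about its input is $\varepsilon$-invariant on average over new environments. Neither the dimension, nor the size of the model, nor the way labels vary across environments plays any role. We also give a convex version of IRM for which $O(B\varepsilon^{-1}\log\varepsilon^{-1})$ well-chosen environments yield approximate invariance in all environments of such a family, with worst-case loss close to that of the best invariant predictor.

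## 1 INTRODUCTION

Suppose a network for reading X-rays is trained on data from twenty hospitals, and we find that the best predictor on top of its features is the same in all twenty. It is tempting to conclude that these features will mean the same thing at the next hospital. But the network has millions of parameters, and twenty constraints are very few. Might it have found features that balance out in just these hospitals?

*Invariant Risk Minimization* (IRM; Arjovsky et al., 2019) relies on the answer being no. It searches for a representation whose optimal head is shared by the training environments, and expects that head to stay optimal elsewhere. Arjovsky et al. justified this for linear models, and left the number of environments needed in the nonlinear case open.

Kamath et al. (2021) isolated this premise and studied it for unrestricted representations. For an analytic family of environments over a *finite* input space, they proved that two generic environments suffice. For infinite input spaces their argument needs uncountably many environments, and they asked for conditions under which finitely many will do. They also showed that exact invariance does not survive sampling, and proposed an $\varepsilon$-approximate version.

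We study that approximate notion. Can finitely many environments constrain the set of *all* representations? Which property of a representation decides how many are needed? Can a few environments stand in for an entire family in the worst case?

**Our Contributions.** We show that, when input distributions overlap, the answer is governed by the information that a representation keeps about its input.

In Section 3, we prove that invariance generalizes from $m$ random environments at the rate $B\cdot I(X;\varphi(X))\log(m)/m$, simultaneously for all representations $\varphi$. In particular, any predictor that unrestricted IRM can return is nearly invariant on new environments once its output is rounded.

In Section 4, we show that this rate is attained by the IRM solution itself. For $\varepsilon\lesssim1/B$, this fixes the number of environments up to an absolute constant.

In Section 5, we pass to the worst case over environments. A maximum-entropy version of IRM fails only $O(B\varepsilon^{-1}\log\varepsilon^{-1})$ times on any sequence of environments, and no learner improves on this by more than the logarithm.

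In Section 6, we treat finite samples. The size of the model class affects the total number of samples needed, but not the number of environments.

## 2 INVARIANCE, OVERLAP AND INFORMATION

Each environment $e\in\mathcal E$ has a distribution $\mathcal D_e$ on $\mathcal X\times\mathcal Y$, with input marginal $\mathcal D_e^X$. We write $\mathcal L_e(f)$ for the expected loss of a predictor $f$ under $\mathcal D_e$.

**Setting 1.** $\mathcal X$ is a standard Borel space, $\mathcal Y=\{-1,1\}$, and the loss is $\frac12(\hat y-y)^2$. A *representation* $\varphi$ is a measurable map from $\mathcal X$ to any standard Borel space $\mathcal Z$, which may use independent randomness. We write $Z=\varphi(X)$. A *head* is a measurable map $w:\mathcal Z\to[-1,1]$.

Unless we say otherwise, the training environments $\mathcal E_{\rm tr}=(e_1,\dots,e_m)$ are drawn independently from a distribution $Q$ on $\mathcal E$, and $e\mapsto\mathcal D_e$ is measurable. A subscript "tr" denotes an average over $\mathcal E_{\rm tr}$, and a subscript $Q$ an expectation over $e\sim Q$. Logarithms are natural, $\delta\in(0,1/2)$, and $c,C$ are positive absolute constants that may change between occurrences.

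### 2.1 Approximate Invariance

The following quantity is the slack in the relaxed constraint of Kamath et al. (2021, Section 6).

**Definition 1.** The *invariance gap* of $(\varphi,w)$ in environment $e$ is
$$\Delta_e(\varphi,w):=\mathcal L_e(w\circ\varphi)-\inf_{\bar w}\mathcal L_e(\bar w\circ\varphi)=\tfrac12\,\mathbb E_e\big(\mathbb E_e[Y\mid Z]-w(Z)\big)^2 .$$
For a predictor $f$, we set $\Delta_e(f):=\Delta_e(f,\mathrm{id})$.

Jensen's inequality gives $\Delta_e(w\circ\varphi)\le\Delta_e(\varphi,w)$. So the set $\mathcal I(\mathcal E)$ of invariant predictors consists of the deterministic $f$ with $\Delta_e(f)=0$ for all $e\in\mathcal E$. IRM minimizes $\mathcal L_{\rm tr}$ over $\mathcal I(\mathcal E_{\rm tr})$.

Let $V_k$ be the midpoints of the $k$ equal subintervals of $[-1,1]$, and let $[f]_k$ be $f$ rounded to $V_k$. If $\Delta_e(f)=0$, then $Y-f(X)$ is orthogonal to every function of $f(X)$. Since $|f-[f]_k|\le1/k$, it follows that
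$$\Delta_e([f]_k)\le \frac1{2k^2},\qquad \mathcal L_e([f]_k)\le\mathcal L_e(f)+\frac1{2k^2}.\tag{1}$$

### 2.2 Overlap and Information

**Definition 2.** Fix a probability measure $\mu$ on $\mathcal X$ and $B\ge1$.

- $\mathcal E$ is *$B$-overlapping* if $\mathcal D_e^X\le B\mu$ for all $e$.
- In general, the *overlap defect* is $\tau_e:=1-\int\min(p_e,B)\,d\mu$, where $p_e$ is the density of the $\mu$-absolutely continuous part of $\mathcal D_e^X$.
- The *information* $\mathrm{Info}(\varphi)$ is the mutual information $I(X;Z)$ when $X\sim\mu$.

A $B$-overlapping family has $\tau_e=0$, and a representation with $k$ values has $\mathrm{Info}(\varphi)\le\log k$.

Overlap places no condition on $Y$ given $X$. For example, Colored-MNIST is $2$-overlapping, with $\mu$ the law of a uniformly colored image. It remains so if every environment colors images by its own arbitrary rule, depending on both the pixels and the label.

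### 2.3 Related Work

Parulekar et al. (2022) introduced PAC guarantees for approximate invariance over random environments, for linear structural equation models. Deng et al. (2020) and Dwork et al. (2025) study generalization across domains through combinatorial dimensions involving the hypothesis class. The bounds of Parulekar et al. and Dwork et al. need no overlap but depend on the model class; we make the opposite trade. Rosenfeld et al. (2021) show how nonlinear representations can exploit poor overlap.

Ahuja et al. (2021) and Li et al. (2021) proposed combining invariance with an information bottleneck. Our results identify the bottleneck term as the quantity that controls the number of environments. Dong et al. (2024) bound domain-level generalization by a different quantity, the information between the learned *weights* and the training domains. Wald et al. (2021) observed that invariant predictors are those calibrated in every environment.

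Our main proof is PAC-Bayesian in spirit (McAllester, 1999), and builds approximations from online updates, as in Zhang (2002). The idea of charging the updates at all scales to one relative entropy is due to Burstein et al. (2026), who used it for restricted isometries. The potential argument of Section 5 follows totally corrective boosting (Warmuth et al., 2006), and is related to the one used for multicalibration (Hébert-Johnson et al., 2018).

## 3 HOW MANY ENVIRONMENTS SUFFICE?

Our main result holds for every distribution over environments. Let $\Lambda(t):=t\log(2+m/t)$, which is increasing and concave.

**Theorem 3.** *Under Setting 1, fix any $Q$, $\mu$ and $B\ge1$. With probability at least $1-\delta$ over $\mathcal E_{\rm tr}$, every representation $\varphi$ of finite information and every head $w$ satisfy*
$$\Delta_Q(\varphi,w)\le C\left[\Delta_{\rm tr}(\varphi,w)+\frac Bm\Big(\Lambda\big(1+\mathrm{Info}(\varphi)\big)+\log\frac1\delta\Big)+\tau_Q\right].$$

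The representation may be chosen with full knowledge of the training distributions, and even of $Q$. No function class appears in the bound.

The proof, in Appendix A, exchanges the usual roles of inputs and hypotheses. Each input $x$ defines a function of the environment, namely the density that the environment gives to $(x,\pm1)$. We regard these functions as hypotheses, $\mu$ as a prior on them, and the environments as data. The inputs mapped to a value $z$ then form a posterior $\rho_z$, and the average of $\mathrm{KL}(\rho_z\|\mu)$ is exactly $\mathrm{Info}(\varphi)$.

The difficulty is that the gap is not linear in $\rho_z$. It is a ratio, whose denominator is the probability of $z$ in environment $e$, and this can be arbitrarily small. We handle it by approximating posteriors in Hellinger distance, with step sizes adapted to the size of the denominator.

A real-valued predictor can have infinite information, but rounding removes this problem at almost no cost.

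**Corollary 4.** *Let $\mathcal E$ be $B$-overlapping, $m\ge2$ and $k=\lceil\sqrt m\,\rceil$. With probability at least $1-\delta$, every $f\in\mathcal I(\mathcal E_{\rm tr})$ satisfies*
$$\Delta_Q([f]_k)\le CB\,\frac{\log^2m+\log(1/\delta)}{m},$$
*and every IRM solution $f$ also satisfies*
$$\mathcal L_Q([f]_k)\le\inf_{f^*\in\mathcal I(\mathcal E)}\mathcal L_Q(f^*)+C\sqrt{\frac{B+\log(1/\delta)}m}.$$

Thus unrestricted IRM, followed by rounding, captures approximate invariance from finitely many environments. This requires neither a finite input space nor an analytic family.

**Unbounded densities.** If $\mathcal D_e^X\ll\mu$ for all $e$, then $\tau_Q\to0$ as $B\to\infty$. Taking $B=\sqrt m$ shows that invariance still generalizes, uniformly over representations of bounded information.

**Other losses.** The gap depends on the label only through its conditional mean, so Theorem 3 also covers regression with $Y\in[-1,1]$. For the logistic loss and $|w|\le W$, the gap lies between $\Delta_e(\varphi,\tanh(w/2))$ and $2\cosh^2(W/2)$ times that quantity, by Pinsker's inequality and $\mathrm{KL}\le\chi^2$. The theorem therefore holds with a constant depending on $W$.

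## 4 CAN IRM GET BY WITH FEWER?

We now show that the overlap, the information and the logarithm are all needed. The example has many weakly predictive bits, each of which changes its relation to the label in a rare environment.

Let $\mathcal X=[B]\times\{-1,1\}^{h\times R}$, with $\mu$ uniform. An environment is a tuple $(b,l,i,s)$. Under $Q$, the triple $(b,l,i)$ is uniform on $[B]\times[h]\times[R]$, and independently $s$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. In this environment $X=(b,\xi)$ with $\xi$ uniform, and
$$\mathbb E[Y\mid X]=g(\xi)+\frac s2\,\xi_{li},\qquad g(\xi):=\sum_{l'=1}^h(4R)^{-l'}\sum_{i'=1}^R\xi_{l'i'}.\tag{Many-Bit-Envs}$$
This is well defined because $|g|\le1/3$, and the family is $B$-overlapping.

**Theorem 5.** *Let $B,h\ge1$ and $R\ge\max(4096,\log B)$ be integers. For some $m\ge\frac12BhR\log R$, the following hold with probability at least $3/4$.*

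1. *Some $f\in\mathcal I(\mathcal E_{\rm tr})$ takes at most $3^h$ values and has $\Delta_Q(f,w)\ge1/(32R)$ for every head $w$.*
2. *IRM has a unique solution $f_{\rm IRM}$. It has $\mathrm{Info}(f_{\rm IRM})\le Ch$, and $\Delta_Q(f_{\rm IRM},w)\ge1/(32R)$ for every head $w$.*

The proof (Appendix B) shows that IRM uses exactly those bits whose rare environments it has not seen. The logarithm is that of the coupon collector.

Fixing $B=1$ and $R=4096$ and letting $h$ grow, we see that the rounding in Corollary 4 cannot be dropped. Without it, no fixed number of environments suffices, even when all input distributions are identical.

Let $m^*(B,I,\varepsilon)$ be the least $m$ with the following property for every $B$-overlapping problem: with probability at least $2/3$, all $(\varphi,w)$ with $\mathrm{Info}(\varphi)\le I$ and $\Delta_{\rm tr}(\varphi,w)=0$ have $\Delta_Q(\varphi,w)\le\varepsilon$.

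**Corollary 6.** *For all $B\ge1$, $I\ge2$ and $0<\varepsilon\le c/B$,*
$$m^*(B,I,\varepsilon)=\Theta\!\left(\frac{BI}{\varepsilon}\log\frac1\varepsilon\right).$$

## 5 CAN WE BE INVARIANT IN EVERY ENVIRONMENT?

The guarantees so far are averages over $Q$, whereas the goal of IRM is a small value of $\sup_e\mathcal L_e$. Kamath et al. (2021, Section 4) showed that IRM can miss this goal by selecting the wrong invariant predictor. We now seek invariance and low loss in all environments at once.

Fix $\varepsilon\in(0,1/4]$ and a target loss $r$. Say that a predictor $f$ *fails* on $e$ if
$$\Delta_e(f)>4\varepsilon\qquad\text{or}\qquad\mathcal L_e(f)>r+2\sqrt\varepsilon .$$

Let $k=\lceil\varepsilon^{-1/2}\rceil$. For a randomized predictor $f$ with values in $V_k$, let $\mathrm{Ent}(f)$ be the conditional entropy of $f(X)$ given $X\sim\mu$. For a finite set $S$ of environments, define $f_S$ as the solution of
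$$\max_f\ \mathrm{Ent}(f)\quad\text{s.t.}\quad\Delta_e(f)\le\varepsilon\ \text{ and }\ \mathcal L_e(f)\le r+\sqrt\varepsilon\quad\text{for all }e\in S.\tag{MaxEnt-IRM}$$
This program is convex in the probabilities $\Pr[f(x)=v]$, although it enforces approximate optimality against all nonlinear heads.

**Theorem 7.** *Let $\mathcal E$ be $B$-overlapping, and suppose some $f^*\in\mathcal I(\mathcal E)$ has $\sup_e\mathcal L_e(f^*)\le r$. Put $M:=4B\varepsilon^{-1}\log(1/\varepsilon)$. Then $f_S$ exists and is unique up to $\mu$-null sets, and:*

1. *For every sequence $e_1,e_2,\ldots$ in $\mathcal E$, there are at most $M$ times $t$ at which $f_{\{e_1,\dots,e_{t-1}\}}$ fails on $e_t$.*
2. *There is an $S\subseteq\mathcal E$ with $|S|\le M$ such that $f_S$ fails on no environment of $\mathcal E$.*
3. *If $e_1,\dots,e_{m+1}$ are drawn independently from any $Q$, then $f_{\{e_1,\dots,e_m\}}$ fails on $e_{m+1}$ with probability at most $8M/(m+1)$.*

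The key step (Appendix C) is that adding an environment on which the predictor fails must lower its entropy by $\varepsilon/(4B)$, and only $\log k$ is available. The set in part 2 is found by repeatedly adding a counterexample. Its size bound does not depend on the size or dimension of $\mathcal E$.

No other method does much better.

**Proposition 8.** *Let $B\ge1$ be an integer, $\varepsilon\le c$ and $m\le cB/\varepsilon$. Consider any learner that receives $\mu$, $r$ and the exact distributions of $m$ random environments, and returns a possibly randomized predictor. There is a problem satisfying the assumptions of Theorem 7 on which its output fails on a fresh environment with probability at least $1/4$.*

## 6 INVARIANCE FROM FINITE SAMPLES

Now suppose we see only $n$ independent samples from each training environment. Some restriction on $\varphi$ is needed, since it could otherwise memorize the samples. Let $\Phi$ be a finite class of maps $\mathcal X\to[k]$, such as finite-precision networks with a quantized output.

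Write $\widehat\Delta$ and $\widehat{\mathcal L}$ for $\Delta_{\rm tr}$ and $\mathcal L_{\rm tr}$ computed on the empirical distributions. We use the $\varepsilon$-IRM of Kamath et al., with its constraint averaged over environments:
$$\min_{\varphi\in\Phi,\,w}\ \widehat{\mathcal L}(w\circ\varphi)\quad\text{s.t.}\quad\widehat\Delta(\varphi,w)\le\varepsilon .$$

**Theorem 9.** *Let $\mathcal E$ be $B$-overlapping, let $k,m\ge2$, and put*
$$\eta:=B\,\frac{\log k\,\log m+\log(1/\delta)}m+\frac kn+\frac{\log(|\Phi|/\delta)}{mn}.$$
*With probability at least $1-\delta$:*

1. *$\Delta_Q(\varphi,w)\le C\big(\widehat\Delta(\varphi,w)+\eta\big)$ for all $\varphi\in\Phi$ and all $w$.*
2. *If $\varepsilon\ge C\eta$ and $(\varphi^*,w^*)$ is invariant over $\mathcal E$ with $\varphi^*\in\Phi$, then $\varepsilon$-IRM is feasible. Its solutions satisfy $\Delta_Q\le C\varepsilon$ and $\mathcal L_Q\le\mathcal L_Q(w^*\circ\varphi^*)+C\sqrt\varepsilon$.*

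The proof is in Appendix D. Since $\log|\Phi|$ is divided by the pooled sample size $mn$, a larger model can always be paid for with more data from the environments we already have.

## 7 DISCUSSION

Counting parameters suggests that a flexible model needs a great many environments. Under overlap this is not so: what matters is how much information the representation passes on. This gives a quantitative reason to pair invariance with a bottleneck, or simply with a quantized output.

The results have limits. They concern approximate invariance, and they do not assert that the features found are causal. Random training environments give little control over environments that are very unlikely under $Q$; the uniform guarantee of Theorem 7 requires a source of counterexamples. Moreover, $B$ is large when an input nearly identifies one of many environments, and Theorem 5 shows that unrestricted representations cannot avoid this cost.

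Two logarithmic gaps remain. One lies between Theorem 7 and Proposition 8. The other arises when $B\gg1/\varepsilon$, where our upper bound on $m^*$ has $\log(B/\varepsilon)$ in place of $\log(1/\varepsilon)$. Finally, MaxEnt-IRM is a population-level program that uses $\mu$ and $r$, and we have not addressed its efficient implementation on high-dimensional inputs.

### References

- R. Agrawal (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory* 66.
- K. Ahuja, E. Caballero, D. Zhang, J.-C. Gagnon-Audet, Y. Bengio, I. Mitliagkas, I. Rish (2021). Invariance principle meets information bottleneck for out-of-distribution generalization. arXiv:2106.06607.
- M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- W. Burstein, A. Iosevich, B. Krause (2026). Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
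- I. Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Z. Deng, F. Ding, C. Dwork, R. Hong, G. Parmigiani, P. Patil, P. Sur (2020). Representation via representations. arXiv:2006.11478.
- Y. Dong, T. Gong, H. Chen, S. Song, W. Zhang, C. Li (2024). How does distribution matching help domain generalization. arXiv:2406.09745.
- C. Dwork, L. Hu, H. Shao (2025). How many domains suffice for domain generalization? arXiv:2506.16704.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum (2018). Multicalibration. *ICML*.
- P. Kamath, A. Tangella, D. J. Sutherland, N. Srebro (2021). Does invariant risk minimization capture invariance? *AISTATS*.
- B. Li et al. (2021). Invariant information bottleneck for domain generalization. arXiv:2106.06333.
- D. McAllester (1999). PAC-Bayesian model averaging. *COLT*.
- A. Parulekar, K. Shanmugam, S. Shakkottai (2022). PAC generalization via invariant representations. arXiv:2205.15196.
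- E. Rosenfeld, P. Ravikumar, A. Risteski (2021). The risks of invariant risk minimization. *ICLR*.
- Y. Wald, A. Feder, D. Greenfeld, U. Shalit (2021). On calibration and out-of-domain generalization. arXiv:2102.10395.
- M. Warmuth, J. Liao, G. Rätsch (2006). Totally corrective boosting algorithms that maximize the margin. *ICML*.
- T. Zhang (2002). Covering number bounds of certain regularized linear function classes. *JMLR* 2.

## A More details on the upper bound (Section 3)

### A.1 The gap in Hellinger coordinates

For $v\in[-1,1]$ and $a=(t\cos\theta,t\sin\theta)\in[0,\infty)^2$, let $\psi_v(a):=t\,|\cos2\theta-v|/\sqrt2$. Then
$$\psi_v(\sqrt{g_+},\sqrt{g_-})^2=\frac{g_++g_-}2\left(\frac{g_+-g_-}{g_++g_-}-v\right)^2 .$$
Let $P,P'$ be finite measures on $\mathcal Z\times\mathcal Y$, with densities $g_\pm,g'_\pm$ relative to a measure $\nu$ on $\mathcal Z$. Define
$$\Delta(P,w):=\int\psi_{w(z)}\big(\sqrt{g_+(z)},\sqrt{g_-(z)}\big)^2d\nu,\qquad d_H(P,P')^2:=\sum_y\int\Big(\sqrt{g_y}-\sqrt{g'_y}\Big)^2d\nu .$$
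Neither depends on the choice of $\nu$. If $P_e$ is the law of $(Z,Y)$ in environment $e$, then $\Delta(P_e,w)=\Delta_e(\varphi,w)$. For probability measures we will use the standard bounds $\|P-P'\|_1\le2d_H$ and $d_H^2\le\mathrm{KL}$.

**Lemma 10.** *We have $|\psi_v(a)-\psi_{v'}(a')|\le2\|a-a'\|+\|a'\|\,|v-v'|$. Consequently,*
$$\big|\sqrt{\Delta(P,w)}-\sqrt{\Delta(P',w)}\big|\le2d_H(P,P').$$
*If $P,P'$ are probability measures, the expected losses of $w$ under them also differ by at most $2d_H(P,P')$.*

*Proof.* Away from the origin, the gradient of $t(\cos2\theta-v)/\sqrt2$ in $a$ has squared norm $\frac12[(\cos2\theta-v)^2+4\sin^22\theta]\le4$. The function is continuous at the origin, and its derivative in $v$ has size at most $t$. This gives the first claim, and the triangle inequality in $L^2(\nu)$ gives the second. The loss lies in $[0,2]$, so its expectations differ by at most $\|P-P'\|_1$. ∎

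### A.2 Approximating a posterior at all scales

Fix measurable $u_1,\dots,u_N:\mathcal X\to[0,1]$. Write $\rho u:=\int u\,d\rho$ and $\gamma_j:=2^{-j}$ for $j\ge0$. Let $\mathcal A_j$ be the alphabet of the $2N(j+1)$ symbols $\pm2^{-l}u_i$, where $i\le N$ and $2\le l\le j+2$. For a finite multiset $T$ of symbols, let $\mu_T$ be the probability measure proportional to $\exp(\sum_{u\in T}u)\,\mu$.

**Lemma 11.** *If $K:=\mathrm{KL}(\rho\|\mu)<\infty$, there are multisets $T_j$ over $\mathcal A_j$, for $j\ge0$, such that*
$$\max_i\big|\sqrt{\rho u_i}-\sqrt{\mu_{T_j}u_i}\big|\le\gamma_j\quad\text{for all }j,\qquad\sum_j\gamma_j^2|T_j|\le11K .$$

*Proof.* Start from $T=\emptyset$ and run stages $j=0,1,\dots$, keeping $T$ from one stage to the next.

In stage $j$, suppose some $u=u_i$ has $|\sqrt p-\sqrt q|>\gamma_j$, where $p=\rho u$ and $q=\mu_Tu$. Put $s=\sqrt p+\sqrt q\in(\gamma_j,2]$. Choose $\lambda$ with the sign of $p-q$ such that $|\lambda|$ is a power of two and $\gamma_j/4<|\lambda|s\le\gamma_j/2$. Then $\gamma_j/8<|\lambda|<1/2$, so $\lambda u\in\mathcal A_j$. Add this symbol to $T$.

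Since $\exp(\lambda u)\le1+\lambda u+\lambda^2u$, the step lowers $\mathrm{KL}(\rho\|\mu_T)$ by
$$\lambda p-\log\mu_T\exp(\lambda u)\ \ge\ \lambda(p-q)-\lambda^2q\ \ge\ |\lambda|s\gamma_j-\lambda^2s^2\ \ge\ \gamma_j^2/8 .$$
So stage $j$ ends after a finite number $t_j$ of steps, and $\sum_j\gamma_j^2t_j\le8K$. Let $T_j$ be the multiset at its end. Then $|T_j|=t_0+\dots+t_j$, and $\sum_j\gamma_j^2|T_j|=\frac43\sum_j\gamma_j^2t_j\le11K$. ∎

### A.3 A bound for all posteriors

Let $u_{e,\pm}(x)\ge0$ be jointly measurable in $(e,x)$, with $u_{e,+}+u_{e,-}\le1$. Define
$$\Psi_{\rho,v}(e):=\psi_v\big(\sqrt{\rho u_{e,+}},\sqrt{\rho u_{e,-}}\big)\in[0,\sqrt2].$$

**Lemma 12.** *With probability at least $1-\delta$, for all $v\in[-1,1]$ and all $\rho$ with $K=\mathrm{KL}(\rho\|\mu)<\infty$,*
$$m\,\mathbb E_Q\Psi_{\rho,v}^2\le192\sum_{i=1}^m\Psi_{\rho,v}(e_i)^2+C\big(\Lambda(1+K)+\log(1/\delta)\big).$$

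*Proof.* The function $\Psi_{\rho,v}(e)$ is continuous in $(d\rho/d\mu,v)\in L^1(\mu)\times[-1,1]$, uniformly in $e$. It therefore suffices to treat a countable dense subset of the triples $(d\rho/d\mu,K,v)$, and all events below are measurable.

Draw $2m$ independent environments and group them into $m$ pairs. In each pair, a fair coin makes one member a training environment and the other a *ghost*. Until the last step, we condition on the $2m$ environments, so that only the coins are random.

*A countable family of sets.* For a fixed $A\subseteq[2m]$, let $N_{\rm tr}(A)$ and $N_{\rm gh}(A)$ count its training and ghost members. Each pair contributes a factor of at most $1$ to $\mathbb E\exp\big((N_{\rm gh}-2N_{\rm tr})/3\big)$, because $\exp(1/3)+\exp(-2/3)<2$. Hence
$$\Pr\big[N_{\rm gh}(A)>2N_{\rm tr}(A)+3s\big]\le\exp(-s).\tag{2}$$

Form the alphabets of Appendix A.2 from the $4m$ functions $u_{e_i,\pm}$, so that $n_j:=|\mathcal A_j|=8m(j+1)$. A *record* consists of a scale $j$, a multiset $T$ over $\mathcal A_j$, and a value $v'\in\gamma_j\mathbb Z\cap[-1,1]$. Its set and its cost are
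$$A:=\{i:\Psi_{\mu_T,v'}(e_i)>8\gamma_j\},\qquad\mathrm{cost}:=|T|\log\Big(6+\frac{6n_j}{|T|}\Big)+(2j+4)\log2,$$
where the first term of the cost is $0$ if $T$ is empty. Neither depends on the coins.

There are at most $(3+3n_j/t)^t$ multisets of size $t\ge1$, and at most $2^{j+2}$ values $v'$. So the sum of $\exp(-\mathrm{cost})$ over all records is at most $\sum_{j,t\ge0}2^{-t}\,2^{-j-2}=1$. By (2), with probability at least $1-\delta/2$, every record satisfies
$$N_{\rm gh}(A)\le2N_{\rm tr}(A)+3\big(\mathrm{cost}+\log(2/\delta)\big).\tag{3}$$

*Summing over scales.* Assume (3), fix $(\rho,v)$, and write $\Psi_i=\Psi_{\rho,v}(e_i)$. Take $T_j$ from Lemma 11, and a grid value $v_j$ within $\gamma_j$ of $v$. Let $A_j$ and $\mathrm{cost}_j$ belong to the record $(j,T_j,v_j)$. By Lemma 10,
$$|\Psi_i-\Psi_{\mu_{T_j},v_j}(e_i)|\le(2\sqrt2+1)\gamma_j\le4\gamma_j .$$
Therefore $\{i:\Psi_i>12\gamma_j\}\subseteq A_j\subseteq\{i:\Psi_i>4\gamma_j\}$, which gives
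$$\frac{\Psi_i^2}{576}\le\sum_j\gamma_j^2\,\mathbb 1[i\in A_j]\le\frac{\Psi_i^2}{12}.$$
The lower bound uses the scale with $\Psi_i/24\le\gamma_j<\Psi_i/12$, and the upper bound is a geometric series.

The function $F(s,t)=s\log(6+6t/s)$ is concave and homogeneous of degree one, hence superadditive. It is also nondecreasing in both arguments. Since $\sum_j\gamma_j^2n_j\le15m$,
$$\sum_j\gamma_j^2\,\mathrm{cost}_j\le\sum_jF\big(\gamma_j^2|T_j|,\gamma_j^2n_j\big)+C\le F(11K,15m)+C\le C\Lambda(1+K).$$
Multiplying (3) by $\gamma_j^2$ and summing over $j$, we obtain, for all $(\rho,v)$,
$$\sum_{\rm ghost}\Psi_i^2\le96\sum_{\rm train}\Psi_i^2+\mathrm{pen}(\rho),\qquad\mathrm{pen}(\rho):=C\big(\Lambda(1+K)+\log(1/\delta)\big).\tag{4}$$
We take $C$ large enough that $\mathrm{pen}\ge8$.

*Removing the ghosts.* Unconditionally, the training and ghost samples are independent samples from $Q$. Suppose the training sample admits a pair $(\rho,v)$ with
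$$m\,\mathbb E_Q\Psi^2>192\sum_{\rm train}\Psi_i^2+2\,\mathrm{pen}(\rho),$$
and fix one such pair. We have $m\,\mathbb E_Q\Psi^2\ge16$ and $\Psi^2\le2$. Chebyshev's inequality then gives $\sum_{\rm ghost}\Psi_i^2\ge\frac m2\mathbb E_Q\Psi^2$ with probability at least $1/2$, in which case (4) fails. As (4) fails with probability at most $\delta/2$, such training samples have probability at most $\delta$. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Apply Lemma 12 to
$$u_{e,y}(x):=B^{-1}\min(p_e(x),B)\,\Pr\nolimits_e[Y=y\mid X=x].$$
Jointly measurable versions exist because $\mathcal X$ is standard Borel. The resulting event does not involve any representation.

Now take any $(\varphi,w)$. For $X\sim\mu$, let $\nu$ be the law of $Z$ and let $\rho_z$ be the law of $X$ given $Z=z$. Then $\int\mathrm{KL}(\rho_z\|\mu)\,d\nu=\mathrm{Info}(\varphi)$.

The measure on $\mathcal X\times\mathcal Y$ with $\mu$-densities $Bu_{e,y}$ is $\mathcal D_e$ with mass $\tau_e$ removed. Its image $\tilde P_e$ under $\varphi$ has $\nu$-densities $B\rho_zu_{e,y}$. Hence
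$$\tilde\Delta_e:=\Delta(\tilde P_e,w)=B\int\Psi_{\rho_z,w(z)}(e)^2\,d\nu(z).$$
Integrating Lemma 12 over $z$, and using the concavity of $\Lambda$, gives
$$\tilde\Delta_Q\le192\,\tilde\Delta_{\rm tr}+\frac{CB}m\big(\Lambda(1+\mathrm{Info}(\varphi))+\log(1/\delta)\big).$$

It remains to undo the truncation. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we have $d_H(P_e,\tilde P_e)^2\le\tau_e$. Lemma 10 then gives $\Delta_e\le2\tilde\Delta_e+8\tau_e$ and $\tilde\Delta_e\le2\Delta_e+8\tau_e$. Finally, $\mathbb E_Q\exp(\tau_e)\le\exp(2\tau_Q)$, so $\tau_{\rm tr}\le2\tau_Q+\log(1/\delta)/m$ with probability at least $1-\delta$. Combining these bounds and replacing $\delta$ by $\delta/2$ proves the theorem. ∎

*Proof of Corollary 4.* By (1), $\Delta_{\rm tr}([f]_k)\le1/(2m)$. Also $\mathrm{Info}([f]_k)\le\log k$, so Theorem 3 gives the first claim.

For the second, let $q_e$ be the density of $\mathcal D_e$ with respect to $\mu$ times counting measure on $\mathcal Y$. This measure has total mass $2$, and $\int q_e^2\le B$. So Cauchy–Schwarz gives $\mathbb E\|q_{\rm tr}-q_Q\|_1\le\sqrt{2B/m}$. By McDiarmid's inequality, with probability at least $1-\delta$,
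$$\sup_f|\mathcal L_{\rm tr}(f)-\mathcal L_Q(f)|\le\|q_{\rm tr}-q_Q\|_1\le\sqrt{2B/m}+\sqrt{2\log(1/\delta)/m}.\tag{5}$$
If $f$ solves IRM and $f^*\in\mathcal I(\mathcal E)\subseteq\mathcal I(\mathcal E_{\rm tr})$, then (1) gives $\mathcal L_{\rm tr}([f]_k)\le\mathcal L_{\rm tr}(f^*)+1/(2m)$. Apply (5) to both sides, and replace $\delta$ by $\delta/2$. ∎

## B More details on Many-Bit Environments (Section 4)

*Proof of Theorem 5.* Call $(b,l,i)$ *exposed* if some training environment is $(b,l,i,\pm1)$. Let $U_{bl}$ be the set of $i$ for which $(b,l,i)$ is not exposed. One draw exposes a given triple with probability $p=1/(2BhR)$.

Let $m$ be the largest integer with $\mathbb E|U_{bl}|=R(1-p)^m\ge32$, so that this mean is at most $64$. Then $\exp(-2pm)\le(1-p)^m\le64/R\le R^{-1/2}$, which gives $m\ge\frac12BhR\log R$.

The following three events hold together with probability at least $3/4$.

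- *At least half of the sets $U_{bl}$ are nonempty.* Since $(1-2p)^m\le(1-p)^{2m}$, the variance of $|U_{bl}|$ is at most its mean. So $\Pr[U_{bl}=\emptyset]\le1/32$, and by Markov's inequality the event fails with probability at most $1/16$.
- *$\sum_{b,l}|U_{bl}|\le512Bh$.* This fails with probability at most $1/8$.
- *Each block $b$ has a training environment with $s=0$.* This fails with probability at most $B\exp(-m/(2B))\le\exp(-R)$.

For any choice of subsets $T_{bl}\subseteq U_{bl}$, define
$$S_l(b,\xi):=\sum_{i\in T_{bl}}\xi_{li},\qquad f_T:=\sum_l(4R)^{-l}S_l .$$
The $S_l$ are integers with $|S_l|\le R$, and $2R\sum_{j\ge1}(4R)^{-j}<1$. So the value of $f_T$ determines $(S_1,\dots,S_h)$. In environment $(b,l,i,s)$, it follows that
$$\mathbb E[Y\mid f_T]=\begin{cases}f_T+\dfrac{sS_l}{2|T_{bl}|}&\text{if }i\in T_{bl},\\[2mm] f_T&\text{otherwise.}\end{cases}$$
In particular, $f_T\in\mathcal I(\mathcal E_{\rm tr})$.

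For $i\in T_{bl}$ and any head $w$, the gap averaged over $s=\pm1$ is at least $\frac12\mathbb E\big(S_l/(2|T_{bl}|)\big)^2=1/(8|T_{bl}|)$. So each nonempty $T_{bl}$ contributes at least $p/8$ to $\Delta_Q(f_T,w)$. If $T_{bl}$ is nonempty whenever $U_{bl}$ is, we get
$$\Delta_Q(f_T,w)\ge\frac p8\cdot\frac{Bh}2=\frac1{32R}.$$
Taking singletons proves part 1.

For part 2, let $f\in\mathcal I(\mathcal E_{\rm tr})$, fix a block $b$, and take expectations over uniform $\xi$. The environment with $s=0$ gives $f=\mathbb E[g\mid f]$. Comparing with the other training environments gives $\mathbb E[\xi_{li}\mid f]=0$ for each exposed $(b,l,i)$. Hence $f=\mathbb E[f_U\mid f]$.

In every training environment of this block, the loss of $f$ is $\frac12(1-\mathbb Ef^2)\ge\frac12(1-\mathbb Ef_U^2)$. Equality holds only if $f=f_U$ on the block. Thus $f_U$ is the unique IRM solution.

Finally, Gibbs' inequality bounds the entropy of an integer-valued $S$ by $\mathbb ES^2+\log\sum_{t\in\mathbb Z}\exp(-t^2)\le\mathbb ES^2+1$. Therefore
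$$\mathrm{Info}(f_U)\le\sum_l\big(1+\mathbb E_\mu S_l^2\big)=h+\frac1B\sum_{b,l}|U_{bl}|\le513h.\qquad∎$$

*Proof of Corollary 6.* Theorem 3 with $\delta=1/3$ gives $m^*\le C(BI/\varepsilon)\log(B/\varepsilon)$. For $\varepsilon\le1/B$, we have $\log(B/\varepsilon)\le2\log(1/\varepsilon)$.

For the lower bound, use part 1 of Theorem 5 with $\lfloor B\rfloor$ blocks, $h=\lfloor I/\log3\rfloor$ and $R=\lfloor1/(64\varepsilon)\rfloor$. The resulting predictor has information at most $I$ and gap at least $2\varepsilon$. It is also invariant on every initial segment of $\mathcal E_{\rm tr}$, so all smaller sample sizes fail as well. ∎

## C More details on worst-case invariance (Section 5)

*Proof of Theorem 7.* Identify $f$ with its probabilities $f(v\mid x)$, and let
$$G_e(f):=\max\big\{\Delta_e(f),\,(\mathcal L_e(f)-r)_+^2\big\}.$$
The constraints read $G_e(f)\le\varepsilon$, and failure means $G_e(f)>4\varepsilon$. By (1), $G_e([f^*]_k)\le\varepsilon/2$ for all $e$.

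The loss is linear in $f$, and
$$\Delta_e(f)=\frac12\sum_{v\in V_k}\frac{\big(\mathbb E_e[(Y-v)f(v\mid X)]\big)^2}{\mathbb E_ef(v\mid X)}$$
is convex, with $0/0=0$. So $G_e$ is convex. By Lemma 10, $\sqrt{G_e}$ is $2$-Lipschitz in the Hellinger distance between laws of $(f(X),Y)$ in environment $e$. Since $\mathcal D_e^X\le B\mu$, it follows that $G_e$ is continuous in $L^1(\mu)$. By data processing, it also follows that
$$\big(\sqrt{G_e(f)}-\sqrt{G_e(f')}\big)^2\le4B\ \mathbb E_\mu\mathrm{KL}\big(f'(\cdot\mid X)\,\|\,f(\cdot\mid X)\big).\tag{6}$$

We use the following theorem of Csiszár (1975). Suppose a convex set of probability measures is closed in total variation, and $\mathrm{KL}(\cdot\|P_0)$ is finite somewhere on it. Then this divergence has a unique minimizer $P^*$ on the set, and every member $P$ satisfies $\mathrm{KL}(P\|P_0)\ge\mathrm{KL}(P\|P^*)+\mathrm{KL}(P^*\|P_0)$.

Apply this to the laws of $(X,f(X))$ for feasible $f$ and $X\sim\mu$, with $P_0=\mu\times\mathrm{Unif}(V_k)$. The divergence is $\log k-\mathrm{Ent}(f)$. So $f_S$ exists and is unique, and every feasible $f$ satisfies
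$$\mathrm{Ent}(f_S)-\mathrm{Ent}(f)\ge\mathbb E_\mu\mathrm{KL}\big(f(\cdot\mid X)\,\|\,f_S(\cdot\mid X)\big).\tag{7}$$
If $f_S$ fails on $e$, then $\sqrt{G_e(f_S)}-\sqrt\varepsilon\ge\frac12\sqrt{G_e(f_S)}$. So (6) and (7) give
$$\mathrm{Ent}(f_S)-\mathrm{Ent}(f_{S\cup\{e\}})\ge\frac{G_e(f_S)}{16B}>\frac{\varepsilon}{4B}.\tag{8}$$

*Parts 1 and 2.* The entropy lies in $[0,\log k]$ and cannot increase as $S$ grows. Also $\log k\le\log(1/\varepsilon)$. So (8) allows at most $M$ failures. For part 2, keep adding an environment on which the current predictor fails; this stops within $M$ steps.

*Part 3.* We first check that $f_S$ is measurable in $S$. Since $[f^*]_k$ is strictly feasible, the optimal value is a supremum over the feasible members of a fixed countable dense set. By (7) and Pinsker's inequality, near-optimal members converge to $f_S$, so $f_S$ is a limit of measurable selections.

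Fix $e_1,\dots,e_{m+1}$. Let $f$ be the solution on all of them, and $f_i$ the solution with the $i$th omitted. Let $J$ be the set of $i$ such that $f_i$ fails on $e_i$. For $i\in J$, put $g_i=G_{e_i}(f_i)$ and $\theta_i=\varepsilon/(2g_i)$, and let $\theta=\sum_{i\in J}\theta_i$. Consider the mixture
$$\bar f:=\frac{[f^*]_k+\sum_{i\in J}\theta_if_i}{1+\theta},$$
where the output distributions are averaged.

Each $f_i$ satisfies every constraint except possibly the $i$th, and $\theta_ig_i=\varepsilon/2$. By convexity, for every $j$,
$$G_{e_j}(\bar f)\le\frac{\varepsilon/2+\varepsilon/2+\theta\varepsilon}{1+\theta}=\varepsilon .$$
So $\bar f$ is feasible. Optimality of $f$, concavity of entropy and (8) now give
$$(1+\theta)\,\mathrm{Ent}(f)\ge\sum_{i\in J}\theta_i\,\mathrm{Ent}(f_i)\ge\theta\,\mathrm{Ent}(f)+\frac{|J|\,\varepsilon}{32B}.$$
Thus $|J|\le32B\log(k)/\varepsilon\le8M$. By exchangeability, the probability that $m+1\in J$ is at most $8M/(m+1)$. ∎

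*Proof of Proposition 8.* Let $N$ be the largest odd integer at most $10^{-6}/\varepsilon$. For small $c$, we have $N\ge4\cdot4096$ and $m\le BN/4$. An input consists of a block $b\in[B]$ and signs $\zeta,\xi_0,\dots,\xi_N$, and $\mu$ is uniform.

Let $\Sigma=\xi_1+\dots+\xi_N$ and $\kappa:=\mathbb E[\xi_1\operatorname{sign}\Sigma]=\mathbb E|\Sigma|/N$. Hölder's inequality and $\mathbb E\Sigma^4\le3N^2$ give $\kappa\ge1/\sqrt{3N}$.

For $i\in[N]$ and $s=\pm1$, the environment $(b,i,s)$ has inputs uniform on block $b$, and
$$\mathbb E[Y\mid X]=\tfrac13(\xi_0+\xi_i-s\kappa\xi_0).$$
Draw independent uniform signs $\sigma_{bi}$, and let $Q$ be uniform on the $BN$ environments $(b,i,\sigma_{bi})$. This family is $B$-overlapping.

Let $Z=\xi_0$ if $\zeta=1$, and $Z=\operatorname{sign}\sum_{i=1}^N\sigma_{bi}\xi_i$ otherwise. In each environment of the family, $\mathbb EY=\mathbb EZ=0$ and $\mathbb E[YZ]=1/6$. So $f^*=Z/6$ is invariant, with loss $r:=\frac12-\frac1{72}$.

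Now fix any predictor $f$ and block $b$, and let $a_i=\mathbb E[f\xi_i]$ on that block. Suppose $f$ fails on neither $(b,i,+1)$ nor $(b,i,-1)$.

- The loss bounds give $\mathbb E[fY]\ge\frac1{72}-2\sqrt\varepsilon$ in both environments. Averaging, $a_0+a_i\ge\frac1{24}-6\sqrt\varepsilon\ge\frac1{32}$.
- The gap bounds give $|\mathbb E[f(Y-f)]|\le\sqrt{8\varepsilon}$ in both. Subtracting, $\frac23\kappa|a_0|\le2\sqrt{8\varepsilon}$, so $|a_0|\le15\sqrt{N\varepsilon}\le\frac1{64}$.

Hence $a_i\ge1/64$. By Bessel's inequality, each block has at most $4096$ such exceptional indices $i$.

Apply this to the learner's output. With probability at least $1/2$, the fresh pair $(b,i)$ is neither exceptional nor seen in training. Given this event, $\sigma_{bi}$ is uniform and independent of the output, so the output fails with probability at least $1/2$. The failure probability is thus at least $1/4$ on average over $\sigma$, and hence for some $\sigma$. ∎

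## D More details on finite samples (Section 6)

*Proof of Theorem 9.* Agrawal (2020) shows that the empirical distribution $\widehat P$ of $n$ independent samples from a distribution $P$ on $d$ points satisfies
$$\mathbb E\exp\big(t\,\mathrm{KL}(\widehat P\|P)\big)\le(1-t/n)^{-(d-1)}\qquad\text{for }0\le t<n .$$
Condition on the environments, and apply this to the law of $(\varphi(X),Y)$ in each of them, with $d=2k$ and $t=n/2$. The $m$ datasets are independent. So Markov's inequality and a union bound over $\Phi$ show that, with probability at least $1-\delta/3$, every $\varphi\in\Phi$ has
$$\frac1m\sum_id_H(\widehat P_{e_i},P_{e_i})^2\le\frac{4k\log2}n+\frac{2\log(3|\Phi|/\delta)}{mn}\le C\eta .$$
By Lemma 10, for all $\varphi\in\Phi$ and all heads,
$$\Delta_{\rm tr}\le2\widehat\Delta+C\eta,\qquad\widehat\Delta\le2\Delta_{\rm tr}+C\eta,\qquad|\widehat{\mathcal L}-\mathcal L_{\rm tr}|\le C\sqrt\eta .$$

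Intersect this event with those of Theorem 3 and of (5), each taken with failure probability $\delta/3$. The first inequality, together with $\mathrm{Info}(\varphi)\le\log k$, gives part 1.

The second inequality shows that $(\varphi^*,w^*)$ is feasible when $\varepsilon\ge C\eta$. Any solution of $\varepsilon$-IRM then has $\Delta_Q\le C\varepsilon$ by part 1, and its empirical loss is at most that of $w^*\circ\varphi^*$. The third inequality and (5) transfer this comparison to $\mathcal L_Q$, with error at most $C\sqrt\eta\le C\sqrt\varepsilon$. ∎
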